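# The Cost of Symmetry in Simplicial Semantics for Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Sink turn any relational model for knowledge and belief with $m$ worlds and $n\ge 2$ agents into an equivalent simplicial model with $m^2$ facets. Their construction is a covering (each agent's relations are replaced by disjoint copies of themselves), and it depends on an enumeration of the worlds. We determine the cost of removing this dependence. For all sufficiently large $m$ and all $n\geq 2$, a translation of frames by coverings whose output is independent of the enumeration, even just up to isomorphism, needs $m2^{m-2}$ facets in the worst case if $m$ is even and $m(2^{m-1}-1)$ if $m$ is odd. Both numbers are attained. For fixed $n$ and translations that are functorial on isomorphisms, we also find the cost of two weaker requirements. Preserving common priors costs $2^{\eta(1/n)m+O(\log m)}$ facets, where $\eta$ is binary entropy. A bounded morphism alone costs asymptotically $4m^2$ facets for two agents and $2m^2$ for more.

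## 1 Introduction

Simplicial semantics assembles possible worlds out of the perspectives of agents: a world is a facet, with one node for each agent. Two worlds therefore cannot agree on every perspective, and a relational model corresponds directly to a simplicial one only if it is *proper* in this sense. In developing their simplicial semantics for belief, Bjorndahl and Sink [4, 5] show how to make any model proper. They enumerate its $m$ worlds, take $m$ copies of the model, and use arithmetic modulo $m$ to shift one agent's relations across the copies. Our aim is to find out how much of this construction survives without the enumeration.

A small example illustrates the issue. Suppose two agents are completely ignorant about which of $m$ worlds obtains. A simplicial model of this situation is a bipartite graph whose edges are marked with worlds, in such a way that every node meets every world. The construction of [4] produces the complete bipartite graph, marked according to the addition table of $\mathbb Z_m$. This graph distinguishes among worlds that were interchangeable in the original. When $m=4$, for instance, the edges marked $w_1$ or $w_2$ form one long cycle, while those marked $w_1$ or $w_3$ form two short ones. We could treat all worlds alike by using the $m$-dimensional cube, with one direction for each world, but the cube is exponentially large.

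There are good reasons to want a translation that respects symmetry. The correspondence between proper frames and simplicial complexes is functorial [8], and one would hope to extend it to all frames in the same spirit. Moreover, a construction that is defined from the frame alone respects symmetry automatically.

The cost turns out to depend on what the translation must preserve. To preserve truth it suffices to have a bounded morphism. The construction of [4] does more. It is a *covering*, so each agent sees exact copies of their original information, and this is why it preserves frame properties. It also preserves the degrees of belief induced by any common prior. For $n\ge2$ agents and $m$ sufficiently large, we obtain the following optimal worst-case sizes for translations of frames that are functorial on isomorphisms.

| Requirement | Number of facets |
|---|---|
| bounded morphism | $4m^2-O(m)$ if $n=2$; $\;2m^2-O(m)$ if $n\ge3$ |
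| preserves common priors | $2^{\eta(1/n)m+O(\log m)}$ |
| covering | $m2^{m-2}$ if $m$ is even; $\;m(2^{m-1}-1)$ if $m$ is odd |

Here $\eta(p)=-p\log_2p-(1-p)\log_2(1-p)$. With an enumeration, $m^2$ facets suffice for all three rows at once. The last row is our main result. It is exact, it does not depend on $n$, and its lower bound holds even if the output need only be independent of the enumeration up to isomorphism.

Our methods have precedents in the study of symmetric linear programs and circuits [10, 1], highly symmetric graphs [2], and secret sharing [3]. We discuss these in Section 7.

We proceed as follows. Section 2 gives the definitions, and Section 3 presents the three constructions. Section 4 develops the group theory needed for the lower bounds, which are proved in Section 5 (for the first two rows) and Section 6 (for coverings). Section 7 closes with related work and open questions.

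## 2 Translations

Let $Ag=\{1,\dots,n\}$ with $n\ge2$. A **frame** is a tuple $\mathcal N=(W,(R_a)_{a\in Ag},(Q_a)_{a\in Ag})$, where $W$ is nonempty, each $R_a$ is an equivalence relation, and each $Q_a\subseteq R_a$ is serial and constant on $R_a$-classes. These relations interpret knowledge and belief, respectively. We write $[w]_a$ for the $R_a$-class of $w$. Frames are finite except at the end of Section 6, and $m$ always denotes $|W|$.

A frame is **proper** if $\bigcap_a[w]_a=\{w\}$ for all $w$. A proper frame determines a simplicial complex whose $a$-colored nodes are the $R_a$-classes and whose facets correspond bijectively to worlds. The belief subcomplex $S_a$ is generated by the facets $w$ with $wQ_aw$. Under any valuation, this correspondence preserves the truth of all formulas of knowledge and belief [4, Sections 3 and 5]. We therefore speak interchangeably of the worlds and the facets of a proper frame.

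A **realization** of $\mathcal N$ is a proper frame $\tilde{\mathcal N}$ together with a surjective bounded morphism $\rho\colon\tilde{\mathcal N}\to\mathcal N$. That is, $\rho$ is onto and maps $\tilde R_a(x)$ onto $R_a(\rho x)$ and $\tilde Q_a(x)$ onto $Q_a(\rho x)$. We consider two strengthenings.

- A realization is a **covering** if $\rho$ is injective on every class $[x]_a$.
- A realization **preserves priors** if for every full-support probability measure $\mu$ on $W$ there is a full-support probability measure $\tilde\mu$ on $\tilde W$ such that $\rho$ carries $\tilde\mu$ to $\mu$ and carries each $\tilde\mu(\cdot\mid[x]_a)$ to $\mu(\cdot\mid[\rho x]_a)$.

Every covering preserves priors: the fibers over $R_a$-related worlds have equal size, so we can spread $\mu(w)$ evenly over $\rho^{-1}(w)$. Coverings also preserve the frame validity of every principle that mentions only one agent, since each $\tilde R_a$-class is a copy of an $R_a$-class.

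A **translation** assigns a realization to every frame with $m$ worlds. Its **size** is the largest number of facets it ever uses. A translation is **invariant** if every isomorphism $g\colon\mathcal N\to\mathcal N'$ lifts to an isomorphism $\tilde g\colon\tilde{\mathcal N}\to\tilde{\mathcal N}'$ with $\rho'\tilde g=g\rho$. It is **equivariant** if the lifts can be chosen so as to respect composition. Intuitively, an equivariant translation never enumerates the worlds, while an invariant one may do so provided that all enumerations lead to isomorphic results.

All of our constructions follow one pattern. A **labeling** of $W$ is a nonempty set $\Lambda$ of $n$-tuples together with a map $\rho\colon\Lambda\to W$ such that, for all $x\in\Lambda$, $a\in Ag$, and $w\in W$, there is $y\in\Lambda$ with $y_a=x_a$ and $\rho y=w$. It is **exact** if this $y$ is always unique. So the labels jointly determine a world, but no single label rules any world out. Given a frame on $W$, define relations on $\Lambda$ by
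$$
x\tilde R_ay \iff x_a=y_a \text{ and } (\rho x)R_a(\rho y),\qquad
x\tilde Q_ay \iff x_a=y_a \text{ and } (\rho x)Q_a(\rho y).
$$

**Proposition 2.1.** *These relations define a realization, which is a covering if the labeling is exact. It preserves priors if there are full-support distributions $p_w$ on the fibers $\rho^{-1}(w)$ under which the distribution of each label $x_a$ does not depend on $w$.*

*Proof.* Clearly $\tilde R_a$ is an equivalence relation, and $\tilde Q_a\subseteq\tilde R_a$ is constant on its classes. Tuples related for every agent agree in every coordinate, so the frame is proper. The "forth" conditions are built into the definition. The labeling condition gives the "back" conditions, surjectivity, and the seriality of $\tilde Q_a$. Exactness makes $\rho$ injective on each class.

For the last claim, set $\tilde\mu(x)=\mu(\rho x)\,p_{\rho x}(x)$, and let $q_a$ be the common distribution of $a$'s label. For $w\in[\rho x]_a$, the part of $[x]_a$ lying over $w$ has measure $\mu(w)q_a(x_a)$. This is proportional to $\mu(w)$, as required. ∎

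The labelings below are defined from the set $W$ alone. Bijections act on their labels in the obvious way, so the resulting translations are equivariant.

## 3 Constructions

We begin with bounded morphisms. The idea is to have two agents each hold the name of a world, while concealing from each of them whose name counts.

**Proposition 3.1.** *There is an equivariant translation of size $4m^2$ if $n=2$, and of size $2m^2$ if $n\ge3$.*

*Proof.* For $n=2$, let $\Lambda$ consist of all pairs $((w_1,b_1),(w_2,b_2))$ with $w_i\in W$ and $b_i\in\{0,1\}$. Let $\rho$ return $w_1$ if $b_1=b_2$ and $w_2$ otherwise. Whatever one agent's label is, we can choose the other agent's bit so that the other agent's name counts, and then choose that name freely.

For $n\ge3$, let $\Lambda$ consist of all tuples $(w_1,w_2,e,\dots,e)$ with $e\in\{1,2\}$, and let $\rho$ return $w_e$. Again, fixing any one coordinate leaves every value of $\rho$ available. ∎

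For coverings we use the cube, folded in half. Define
$$
c(m)=\begin{cases}2^{m-2}&\text{if $m$ is even,}\\ 2^{m-1}-1&\text{if $m$ is odd.}\end{cases}
$$

**Proposition 3.2.** *For $m\ge3$ there is an equivariant translation by coverings of size $m\,c(m)$.*

*Proof.* Let $P$ be the group of subsets of $W$ under symmetric difference, with each set identified with its complement, so that $|P|=2^{m-1}$. Write $\langle w\rangle$ for the class of $\{w\}$. Since $m\ge3$, these classes are nonzero and distinct.

If $m$ is even, the elements of $P$ have a well-defined parity. Take the tuples
$$(t+\langle w\rangle,t,\dots,t)\qquad (t\in P\text{ even},\ w\in W),$$
and let $\rho$ return $w$. The first two coordinates determine $w$. Conversely, $w$ can be combined with any one label in exactly one way. So this is an exact labeling with $m2^{m-2}$ tuples.

If $m$ is odd, define an involution $\sigma_w$ of $P\setminus\{0\}$ by letting it fix $\langle w\rangle$ and send every other $t$ to $t+\langle w\rangle$. Take the tuples
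$$(\sigma_w(t),t,\dots,t)\qquad (t\in P\setminus\{0\},\ w\in W).$$
If the first two coordinates differ then their sum is $\langle w\rangle$, and otherwise both equal $\langle w\rangle$. So $\rho$ can again return $w$. Each $\sigma_w$ is a bijection, so the labeling is exact. ∎

When $m=3$ this gives nine facets, and it agrees up to isomorphism with the construction of [4].

Priors can be preserved more cheaply when there are more agents. Each agent holds a random set of about $m/n$ worlds, and we arrange that somebody always holds the true one.

**Proposition 3.3.** *For $m\ge n\ge3$ there is an equivariant translation that preserves priors and has size at most $2n^2m^2\binom{m}{\lceil m/n\rceil}$.*

*Proof.* Let $s=\lceil m/n\rceil$ and $\theta=ns/m$, so $1\le\theta\le2$. Given $w$, generate a tuple as follows.

Choose $J\subseteq Ag$ to be a uniformly random singleton with probability $2-\theta$, and a uniformly random pair otherwise. Each agent then lies in $J$ with probability $\theta/n=s/m$. Independently, choose a uniformly random $s$-element set $U\subseteq W\setminus\{w\}$ and a uniformly random $u\in U$. The agents in $J$ receive the set $(U\setminus\{u\})\cup\{w\}$, and the others receive $U$. Finally, agents 1 and 2 also receive bits $b_1$ and $b_2$, chosen uniformly subject to the condition that $b_1=b_2$ iff $1\in J$.

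Let $p_w$ be the resulting distribution, and let $\Lambda$ be the union of the supports of the $p_w$. A tuple determines $w$: both sets occur in it because $\emptyset\ne J\ne Ag$, the bits tell us which is which, and $w$ is the only member of the first set missing from the second.

Each agent's set is uniform among the $s$-sets containing $w$ with probability $s/m$, and is otherwise uniform among those omitting $w$. It is therefore uniform among all $s$-subsets of $W$. Either bit on its own is uniform and independent of the sets. So no label's distribution depends on $w$. In particular $\Lambda$ is a labeling, and Proposition 2.1 applies. Counting the choices of $w$, $J$, $U$, $u$, and the bits gives the bound. ∎

## 4 Symmetry

All of our lower bounds come from the frame $\mathcal K$ on $W$ in which every relation is complete. In a realization of $\mathcal K$, say that a facet $F$ lies **over** the world $\rho(F)$. Each node belongs to at least one facet over each world, and in a covering it belongs to exactly one.

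A **symmetry** of the realization is an automorphism $\gamma$ for which there is a permutation $\bar\gamma$ of $W$ with $\rho\gamma=\bar\gamma\rho$. Given a group $E$ of symmetries, let $\bar E=\{\bar\gamma:\gamma\in E\}$. Call $E$ **strict** if $\gamma\mapsto\bar\gamma$ is injective. Since every permutation of $W$ is an automorphism of $\mathcal K$, an invariant translation provides a group $E$ with $\bar E=\mathrm{Sym}(W)$, and an equivariant translation provides a strict one.

For a node $v$, put
$$H_v=\{\bar\gamma:\gamma\in E,\ \gamma v=v\}.$$
The index of $H_v$ in $\bar E$ is at most the size of the orbit of $v$, and so at most the number of nodes of its color. In a small realization, then, all the groups $H_v$ are large.

For $X\subseteq W$, we regard $\mathrm{Sym}(X)$ and the alternating group $\mathrm{Alt}(X)$ as fixing every world outside $X$. A **cell** of a group $H\le\mathrm{Sym}(W)$ is a maximal set $X$ with $|X|\ge3$ and $\mathrm{Alt}(X)\le H$. The alternating groups on two overlapping sets of size at least 3 generate the alternating group on their union, so distinct cells are disjoint. Note also that $H$ permutes its cells.

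The cells of a node $v$ are those of $H_v$, and each $\gamma\in E$ carries them to the cells of $\gamma v$. Intuitively, a cell is a set of worlds that $v$ treats as interchangeable. Properness says that the nodes of a facet must jointly single out the world beneath it.

**Lemma 4.1.** *Suppose $E$ is strict and $F$ is a facet over $w$. Then there is no set $X\ni w$ with $|X|\ge3$ such that $\mathrm{Alt}(X)\le H_v$ for all $v\in F$.*

*Proof.* Otherwise take a 3-cycle in $\mathrm{Alt}(X)$ that moves $w$. Its unique lift in $E$ fixes every node of $F$, and hence fixes $F$. But it moves $\rho(F)$. ∎

We next show that large groups have large cells. The classical description of subgroups of small index [6, Theorem 5.2B] reaches only as far as index $\binom m{\lfloor m/2\rfloor}$. We need to go slightly further, so we give a proof. Here and below we use the fact that the middle binomial coefficients have order $2^m/\sqrt m$.

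**Lemma 4.2.** *For all sufficiently large $m$, every $H\le\mathrm{Sym}(W)$ of index at most $2^m$ has either a cell of size greater than $m/2$ or two cells of size $m/2$. If $X$ is a largest cell, the index of $H$ is at least $\frac12\binom m{|X|}$.*

*Proof.* If an object has $i$ images under $\mathrm{Sym}(W)$ and $j$ images under $H$, then $H$ has index at least $i/j$. Applying this to $X$ shows that the second claim follows from the first.

Partition $W$ into *parts*, namely the cells and the singletons of the remaining worlds. Let $r$ be the number of parts. We first bound $r$, using an argument of Bochert (see [6, Section 3.3]).

Let $T$ contain one world from each part, so that no 3-cycle in $H$ is supported in $T$. Choose $\Delta\subseteq T$ of maximum size with $H\cap\mathrm{Sym}(\Delta)$ trivial, and suppose $|\Delta|<r/2$. Then some nontrivial $g\in H$ is supported in $T\setminus\Delta$; let $x$ be a world it moves. Likewise some nontrivial $g'\in H$ is supported in $\Delta\cup\{x\}$, and it must move $x$. The two supports meet only in $x$, so the commutator of $g$ and $g'$ is a 3-cycle supported in $T$, a contradiction. Hence $|\Delta|\ge r/2$. The elements of $\mathrm{Sym}(\Delta)$ lie in distinct cosets of $H$, so $\lceil r/2\rceil!\le2^m$, and therefore $r=O(m/\log m)$.

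Now suppose the first claim fails. Then there are at least three parts, each of size at most $m/2$. Let $U$ be the union of the parts of size less than $m/10$.

Suppose first that $|U|<m/2$. The parts outside $U$, together with $U$ itself if it is nonempty, divide $W$ into at least three sets of size at most $m/2$. By log-convexity of the factorial, the product of the factorials of their sizes is at most $\lfloor m/2\rfloor!\,(\lceil m/2\rceil-1)!$. The group $H$ preserves $U$ and permutes the other sets, of which there are at most ten. Its index is therefore at least
$$\frac{\lceil m/2\rceil}{10!}\binom m{\lfloor m/2\rfloor},$$
which exceeds $2^m$ for large $m$.

Suppose instead that $|U|\ge m/2$. Collecting small parts greedily, we find disjoint unions of parts $A$ and $B$, each of size between $m/5$ and $3m/10$. The pair $(A,B)$ has at most $3^r$ images under $H$. Under $\mathrm{Sym}(W)$ the number of images is a trinomial coefficient. For large $m$ this is at least $2^{1.3m}$, since the relevant entropy is smallest at $(\frac15,\frac15,\frac35)$, where it exceeds $1.37$. So the index is at least $2^{1.3m}/3^r>2^m$, again a contradiction. ∎

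## 5 Truth and Priors

In this section we fix $n$, take $m$ sufficiently large, and consider the realization of $\mathcal K$ given by an equivariant translation. Thus $E$ is strict, and we identify it with $\mathrm{Sym}(W)$. Whenever Lemma 4.2 applies to $H_v$, we write $T_v$ for the complement of a largest cell of $v$. Then $|T_v|\le m/2$, and there are at least $\frac12\binom m{|T_v|}$ nodes of the same color as $v$.

**Proposition 5.1.** *For large $m$, an equivariant translation has size at least $2m(m-1)$, and at least $4m(m-1)$ if $n=2$.*

*Proof.* We may assume there are at most $4m^2$ facets. Each node lies in at least $m$ facets, so each agent has at most $4m$ nodes. It follows that $|T_v|\le1$ for every $v$. Say that $v$ *names* $w$ if $T_v=\{w\}$. Every facet over $w$ contains a node naming $w$, for otherwise the set of worlds named by none of its nodes would contradict Lemma 4.1.

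Consider the orbits of the naming nodes under $\mathrm{Alt}(W)$. A node naming $w$ is fixed by $\mathrm{Alt}(W\setminus\{w\})$, so each orbit contains exactly one node naming each world. Draw an arrow $O\to O'$ between orbits if, for some $u\ne w$, a facet over $w$ contains both the node of $O$ naming $u$ and the node of $O'$ naming $w$. By the previous paragraph, such orbits exist and each has an outgoing arrow. Since $\mathrm{Alt}(W)$ is 2-transitive, each arrow is witnessed for every pair $(u,w)$, and so by at least $m(m-1)$ facets.

Consecutive arrows $O\to O'\to O''$ have no witness in common. Indeed, the node from $O'$ names the world beneath the facet in the first case and does not in the second. This gives $2m(m-1)$ facets.

If $n=2$, a facet witnesses at most one arrow. Arrows alternate between the two agents, so directed cycles have even length. A cycle of length two is impossible, since the node of $O$ naming $u$ and the node of $O'$ naming $w$ would then form a facet over both $u$ and $w$. Hence there are at least four arrows. ∎

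In Proposition 3.1, the true world is always among the few worlds that the agents name. Under a common prior this is conspicuous: some agent's label must be strong evidence about which world obtains. The next proof makes this precise.

**Proposition 5.2.** *For large $m$, an equivariant translation that preserves priors has size at least*
$$\frac12\binom{m}{\lfloor (m-3)/n\rfloor+1}.$$

*Proof.* We may assume there are at most $2^m$ facets, so that every $T_v$ is defined. It suffices to find a node with $|T_v|>(m-3)/n$, so suppose there is none. For every facet $F$, the complement of $\bigcup_{v\in F}T_v$ then has at least three elements. By Lemma 4.1, $\rho(F)\in T_v$ for some $v\in F$.

Let $\mu$ be uniform on $W$, and draw $F$ according to $\tilde\mu$. Conditional on the $a$-colored node of $F$ being $v$, the world $\rho(F)$ is uniform, so it lies in $T_v$ with probability less than $1/n$. Summing over agents, the probability that $\rho(F)\in T_v$ for some $v\in F$ is less than 1, a contradiction. ∎

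## 6 Coverings

Now consider a covering of $\mathcal K$ and any group $E$ of its symmetries. The facets over a fixed world match up the nodes of the different agents. So all agents have the same number $k$ of nodes, and there are $mk$ facets. What is special about coverings is that neighboring nodes have almost the same symmetries.

**Lemma 6.1.** *Let $u$ and $v$ be nodes of a facet $F$ over $w$.*

1. *A symmetry $\gamma$ with $\bar\gamma w=w$ fixes $u$ iff it fixes $v$. In particular, if $w\notin X$, then $\mathrm{Alt}(X)\le H_u$ iff $\mathrm{Alt}(X)\le H_v$.*
2. *If $E$ is strict and $v$ has a cell $X\ni w$ with $|X|\ge4$, then some node of $F$ has the cell $X\setminus\{w\}$.*

*Proof.* For (1), if $\gamma$ fixes one node of $F$, then it fixes the unique facet over $w$ containing that node. This facet is $F$, so $\gamma$ fixes all of its nodes.

For (2), part (1) shows that each node of $F$ has a cell $X'\supseteq X\setminus\{w\}$, and also that $\mathrm{Alt}(X'\setminus\{w\})\le H_v$. Hence $X'$ is either $X$ or $X\setminus\{w\}$. By Lemma 4.1, it cannot be $X$ for every node. ∎

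An invariant translation need not provide a strict group, but we can always find one locally. The connected component of a node $v$ is itself a covering of $\mathcal K$. Let $E^v$ be the restriction to this component of the stabilizer of $v$ in $E$. If $\gamma$ fixes $v$ and $\bar\gamma$ is the identity, then Lemma 6.1(1) shows that $\gamma$ fixes the whole component. So $E^v$ is strict, and its image in $\mathrm{Sym}(W)$ is $H_v$.

We call cells computed with respect to $E^v$ **$v$-cells**. Each $v$-cell of a node is contained in a cell of that node, and the $v$-cells of $v$ itself are just its cells.

**Proposition 6.2.** *There is $m_0$, independent of $n$, such that if $m\ge m_0$ and $\bar E\supseteq\mathrm{Alt}(W)$, then $k\ge c(m)$.*

*Proof.* We may assume $k\le2^{m-1}$. If some node $v$ has the cell $W$, we pass to its component and the group $E^v$, which does not increase $k$. So we may also assume that either $E$ is strict or no node has the cell $W$. Put $h=\lfloor m/2\rfloor$.

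For $3\le s\le m$, let $N_a(s)$ be the number of $a$-colored nodes that have a given $s$-element set as a cell. This does not depend on the set, since $\mathrm{Alt}(W)$ is transitive on $s$-sets. Each $H_v$ has index at most $2k\le2^m$ in $\mathrm{Sym}(W)$, so Lemma 4.2 gives, for every agent $a$,
$$
k=\sum_{s>m/2}N_a(s)\binom ms+\frac12N_a(m/2)\binom m{m/2},\tag{$*$}
$$
where the last term is omitted if $m$ is odd. The plan is to show that enough of these terms are nonzero.

*Step 1: large cells can be shrunk.* Suppose $v$ has a cell $X$ with $|X|\ge h+1$. We claim that there is a path of nodes $v=v_0,\dots,v_\ell$ with cells $X=X_0\supset\dots\supset X_\ell$, where $|X_\ell|=h+1$, each $X_{j+1}$ omits exactly one world of $X_j$, and $v_j$ and $v_{j+1}$ share a facet over that world.

If $E$ is strict, this follows by iterating Lemma 6.1(2). Otherwise we apply that lemma to $E^v$, obtaining such a path in which $X_j$ is a $v$-cell of $v_j$. Let $B_j\supseteq X_j$ be the corresponding cell of $v_j$. We must show that $B_j=X_j$.

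The path uses only worlds in $Z=X\setminus X_\ell$. So Lemma 6.1(1) gives $\mathrm{Alt}(B_\ell\setminus Z)\le H_v$, and hence $B_\ell\subseteq X$. Let $s=|B_\ell|$, which is less than $m$ by assumption. The elements of $E^v$ lying over $\mathrm{Alt}(B_\ell)$ carry $X_\ell$ to every $(h+1)$-subset of $B_\ell$. A node has at most one $v$-cell of this size, so they carry $v_\ell$ to at least $\binom s{h+1}$ different nodes, all with the cell $B_\ell$. By $(*)$,
$$k\ge\binom ms\binom s{h+1}=\binom m{h+1}\binom{m-h-1}{s-h-1}.$$
If $s>h+1$, the right side is at least $(m-h-1)\binom m{h+1}$, which exceeds $2^m$ for large $m$. So $B_\ell=X_\ell$.

Finally, apply Lemma 6.1(1) along the path from $v_j$ to $v_\ell$. This gives $B_j\setminus(X_j\setminus X_\ell)\subseteq B_\ell=X_\ell$, and so $B_j=X_j$.

*Step 2: complements of large cells.* We claim that if $v$ has a cell $X$ with $|X|\ge m/2$, then $\mathrm{Alt}(W\setminus X)\le H_v$.

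If $|X|=m/2$, this is Lemma 4.2. Otherwise follow the path from Step 1, and put $u=v_\ell$ and $Y'=W\setminus X_\ell$. The group $H_u$ preserves its largest cell $X_\ell$, so
$$2^m\ge[\mathrm{Sym}(W):H_u]\ge\binom m{h+1}\,[\mathrm{Sym}(Y'):H_u\cap\mathrm{Sym}(Y')].$$
The last index is therefore $O(\sqrt m)$, which is less than $|Y'|$ for large $m$. In a symmetric group of degree $d\ge5$, every subgroup of index less than $d$ contains the alternating group. Thus $H_u$ contains $\mathrm{Alt}(Y')$, and in particular $\mathrm{Alt}(W\setminus X)$. The path uses only worlds of $X$, so Lemma 6.1(1) carries this back to $v$.

*Step 3: comparing agents.* Fix a set $X$ of size $s$, where $3\le s<m$, and a world $w\notin X$. A node $v$ has $X$ or $X\cup\{w\}$ as a cell precisely when $X$ is maximal among the subsets of $W\setminus\{w\}$ whose alternating group lies in $H_v$. By Lemma 6.1(1), this holds for all of the nodes of a facet over $w$ or for none. Counting the facets for which it holds shows that $N_a(s)+N_a(s+1)$ is independent of $a$. Hence
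$$N_a(s)-N_b(s)=(-1)^{m-s}\bigl(N_a(m)-N_b(m)\bigr).$$

Suppose $m$ is odd. By Step 2 and Lemma 4.2, a set of size $h+1$ is a cell of a node iff its complement is. So $N_a(h)=N_a(h+1)$ for every $a$, and all the differences above vanish.

Suppose $m$ is even and $N_a(m)>N_b(m)$ for some $a$ and $b$. Then $N_a(s)\ge1$ for every even $s\ge4$, and $(*)$ gives
$$k\ge\frac12\sum_{s\text{ even}}\binom ms=2^{m-2},$$
as desired. In all remaining cases $N_a(s)$ is independent of $a$, and we write it as $N(s)$.

*Step 4: counting.* Let $m-t$ be the largest size of any cell of any node, so $t\le m/2$. Put
$$\Sigma_j=\sum_{s=h+1}^{m-j}\binom ms.$$
If $m$ is odd then $\Sigma_1=2^{m-1}-1$, and if $m$ is even then $\Sigma_1=(1-o(1))2^{m-1}$. So it suffices to prove $k\ge\Sigma_1$. By Step 1, $N(s)\ge1$ for $h+1\le s\le m-t$, which settles the case $t\le1$.

For $t\ge2$, choose a node $v$ with a cell $X$ of size $m-t$, and put $Y=W\setminus X$. Consider a facet that contains $v$ and lies over a world of $Y$. By Lemma 6.1(1) and the maximality of $|X|$, all of its nodes have the cell $X$.

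If $t=2$, there are two such facets, and by properness they differ in some agent's node. So $N(m-2)\ge2$, and $k\ge\Sigma_2+\binom m2\ge\Sigma_1$.

It remains to rule out $t\ge3$. By Step 2, $E^v$ contains a copy $A$ of $\mathrm{Alt}(Y)$. Fix $w\in Y$, and let $F$ be the facet over $w$ containing $v$. The stabilizer $A_w$ of $w$ fixes every node of $F$, whereas $A$ does not fix $F$. Since $A_w$ is a maximal subgroup of $A$, some node $u\in F$ has stabilizer exactly $A_w$, which has index $t$.

Follow the path from $u$ given by Step 1 (if $t=m/2$, just take $u$ itself). It uses only worlds of $X$, all of which are fixed by $A$. By Lemma 6.1(1), every node on the path has stabilizer $A_w$ in $A$. So the node with cell $X_j\subseteq X$ has $t$ images under $A$, and each of them also has the cell $X_j$. Hence $N(s)\ge t$ for $s=m-t$ and for all $s$ with $h+1\le s\le m-t$. Now apply $(*)$:

- if $3\le t\le m/3$, then $k\ge3\Sigma_t=(3-o(1))2^{m-1}$;
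- if $m/3<t<m/2$, then $k\ge\frac m3\binom m{h+1}$;
- if $t=m/2$, then $k\ge\frac m4\binom mh$.

For large $m$, each of these contradicts $k\le2^{m-1}$. ∎

We can now collect the upper and lower bounds. For priors we use the estimate $\binom m{m/n+O(1)}=2^{\eta(1/n)m+O(\log m)}$, with Proposition 3.2 supplying the upper bound when $n=2$.

**Theorem 6.3.** *Fix $n\ge2$, and let $m$ be sufficiently large. For translations of the frames with $m$ worlds, the following hold.*

1. *The least size of an equivariant translation lies between $\lambda m(m-1)$ and $\lambda m^2$, where $\lambda=4$ if $n=2$ and $\lambda=2$ if $n\ge3$.*
2. *The least size of an equivariant translation that preserves priors is $2^{\eta(1/n)m+O(\log m)}$.*
3. *The least size of an invariant translation by coverings is $m2^{m-2}$ if $m$ is even and $m(2^{m-1}-1)$ if $m$ is odd. It is attained by an equivariant translation, and here the threshold on $m$ does not depend on $n$.*

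Part (3) cannot be evaded by asking only that single-agent frame validities be preserved. The frame $\mathcal K$ validates the modal principle that an agent considers at most $m$ worlds possible, and any realization of $\mathcal K$ that validates it for each agent is a covering.

The theorem concerns translations of frames; as in [4], valuations are simply pulled back along $\rho$. A translation that inspects the valuation might extract an enumeration from an ordering of the atoms. If it must also respect renamings of atoms, however, the same lower bounds apply, as we see by giving each world of $\mathcal K$ its own atom.

Finally, we consider infinite frames. To handle arbitrary cardinalities, [4, footnote 5] obtains a group of the right size from the Löwenheim–Skolem theorem. Proposition 3.1 works verbatim for any set, so realizations exist without any appeal to choice. For coverings of the form used in [4], on the other hand, choice is unavoidable. The following adapts an argument of Hajnal and Kertész [9].

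**Proposition 6.4.** *Fix $n\ge2$. Over ZF, the axiom of choice is equivalent to the statement that every frame, of any cardinality, has a covering with $\tilde W=W\times W$ and $\rho$ the first projection.*

*Proof.* Given choice, $W$ carries an abelian group structure, and the tuples $(u-w,u,\dots,u)$ form an exact labeling indexed by $(w,u)$. This is the construction of [4].

Conversely, let $X$ be a set and let $\kappa$ be an infinite initial ordinal that does not inject into $X$. Take such a covering of $\mathcal K$ on $W=X\sqcup\kappa$. Using the fiber over one fixed world, identify each agent's nodes with $W$. For $x\in X$ and $\alpha<\kappa$, let $F(x,\alpha)\in W^n$ list the nodes of the facet over $x$ whose first node is $\alpha$.

For fixed $x$, each coordinate of $F(x,\alpha)$ is injective in $\alpha$, so it lies in $X$ for fewer than $\kappa$ values of $\alpha$. Hence there is a least $\alpha_x$ with $F(x,\alpha_x)\in\kappa^n$. By properness the map $x\mapsto F(x,\alpha_x)$ is injective, so $X$ can be well-ordered. ∎

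## 7 Related and Future Work

The closest work is of course [4, 5], which gives coverings of size $m^2$ and does not consider invariance or lower bounds. The other common route to a simplicial complex is unravelling, as in [7]. This involves no enumeration, but it generally produces infinite models. As far as we know, the size of finite symmetry-respecting translations has not been studied before.

Obtaining lower bounds from the structure of subgroups of small index is an established method. Yannakakis [10] used it for symmetric linear programs, and Anderson and Dawar [1] developed a related theory for symmetric circuits. Our sets $T_v$ are "supports" in the sense of that literature, and Section 5 follows its general strategy. The exact count in Section 6 needs more, since it tracks how cells change between neighboring nodes and how they are shared among agents.

For two agents, a covering of $\mathcal K$ is an $m$-regular bipartite graph with a proper $m$-edge-coloring, and our construction for even $m$ is the well-known folded cube. Extending a result of Cameron, Bamberg, Devillers, Fawcett, and Praeger [2, Corollary 1.4] characterize cubes and folded cubes by the existence of a vertex whose stabilizer acts on its neighbors as the symmetric or alternating group. Their hypotheses include strong local conditions, such as that every path of length two lies in a unique quadrangle. Proposition 6.2 assumes an edge-coloring instead, and it requires neither these conditions nor such a vertex.

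A labeling can be read as a secret sharing scheme in which no single party can exclude any secret. This is the weak privacy studied by Beimel and Franklin [3]. The device in Proposition 3.1, handing out decoys while concealing who holds the true value, comes from their work. The hypothesis for preserving priors in Proposition 2.1 is ordinary perfect privacy against one party.

Several questions remain. We proved the lower bound for priors only for equivariant translations, and we do not know whether invariance suffices; the reduction in Section 6 relies on the uniqueness of facets in a covering. We have also made no attempt to optimize $m_0$. Some threshold is needed: the 1-factorization of the complete graph on six vertices admits all permutations of its five factors, which gives a fully symmetric covering of $\mathcal K$ with $m=5$ and $k=6$, whereas $c(5)=15$. It would be interesting to list all such exceptions. Finally, our lower bounds use the most symmetric frame there is. A natural next step is to determine the cost for an individual frame in terms of its automorphism group.
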